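\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,mdframed}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{mtheorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{fact}[lemma]{Fact}
\newtheorem{conjecture}[lemma]{Conjecture}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{algorithm}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\parhead}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\thr}{thr}
\DeclareMathOperator{\leap}{leap}
\DeclareMathOperator{\Spec}{Spec}
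\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\MAJ}{MAJ}

\title{Fractional and Undecidable Thresholds\\ for Semirandom Planted CSPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the number of constraints needed to solve a semirandom planted constraint
satisfaction problem (CSP) can have any sufficiently large rational exponent. In this
model, an adversary picks the scopes and a hidden assignment, and the literals of each
constraint come from a planting distribution $Q$ shifted by that assignment. Guruswami,
Hsieh, Kothari and Manohar solve every such $k$-CSP from $\tilde O(n^{k/2})$
constraints. We ask how many are needed for a \emph{given} $Q$. For random scopes the
accepted answer is $n^{r/2}$, where $r$ is the size of the smallest parity that is
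biased under $Q$.

For every rational $\theta\ge 24$, we construct a Boolean $Q$ whose semirandom instances
can be solved in polynomial time from $\tilde O(n^\theta)$ constraints but, under the
standard noisy XOR conjecture, not from $n^{\theta-\delta}$. The algorithm rests on a new
Shearer-type inequality for restricted sumsets over $\F_2$. Under the same conjecture, it
is \emph{undecidable} whether a given $Q$ over a four-letter alphabet can be solved from
$n^{2-\delta}$ constraints for some $\delta>0$. We also give an improved bound for
general $Q$, which matches the random threshold for every symmetric Boolean $Q$.
\end{abstract}

\tableofcontents

\section{Introduction}

The density at which a planted CSP becomes tractable is among the best understood
quantities in average-case complexity. Fix a distribution $Q$ on $k$-bit strings. Give
each constraint $k$ random variables, and literals that read as a sample from $Q$ under a
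hidden assignment $x^*$. The \emph{distribution complexity} $r(Q)$ is the smallest size
of a nonempty parity that is biased under $Q$. Feldman, Perkins and Vempala recover $x^*$
from $\tilde O(n^{\max(1,r(Q)/2)})$ constraints \cite{FPV15}, and they prove a nearly
matching lower bound for statistical algorithms \cite{FPV18}. Later work sharpened the
logarithms and found the trade-off with running time \cite{BHLM25,SH26}. Unless an
algebraic attack such as Gaussian elimination applies, the exponent is believed to be
optimal in polynomial time. It is always a multiple of $1/2$, and one can read it off the
Fourier expansion of $Q$.

\parhead{From random to semirandom scopes.}
In a \emph{semirandom} instance the literals remain random, but an adversary decides
which variables each constraint contains. For refutation, the known exponents survive
this change predicate by predicate \cite{AOW15,AGK21}. For search, Guruswami, Hsieh,
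Kothari and Manohar \cite{GHKM23} show that $\tilde O(n^{k/2})$ constraints suffice to
satisfy a $1-o(1)$ fraction of any semirandom planted $k$-CSP. So the two models also
agree on the hardest planting distributions of each arity.

\parhead{The threshold of a single planting distribution.}
Much less is known about an individual $Q$. In \cite[Remark 4.3]{GHKM23}, the arity $k$
is lowered to $\deg(Q)$, the \emph{largest} size of a biased parity. We know of no better
exponent in the literature (see \cite{AMX26} for a recent account), and for natural
distributions the gap between $r(Q)/2$ and $\deg(Q)/2$ runs from $1$ to $k/2$. What takes
the place of $r(Q)/2$ when the scopes are adversarial? One might expect half of some
intermediate Fourier level. Our main result shows that the answer is of a different kind.

\begin{mtheorem}[Main result, informal Theorems~\ref{thm:rational} and~\ref{thm:undec}]
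Assume that random noisy XOR is hard below its refutation threshold. Then every rational
$\theta\ge24$ is the exact exponent of the semirandom threshold of some Boolean planted
CSP. Over an alphabet of size four, no algorithm can decide from $Q$ whether this
exponent is smaller than $2$.
\end{mtheorem}

Our algorithms are unconditional. The assumption enters only in the lower bounds, where
some assumption is needed: if $\mathsf P=\mathsf{NP}$, then every exponent is at most $1$.

\parhead{The main idea.}
An algorithm that has learned some parities of $x^*$ can work modulo them. Different
groups of variables then become the same unknown, and the remaining parities are sparse
equations in fewer unknowns. The adversary wants to keep the number of unknowns large.
How well it can do so is an extremal problem about entropies, and such problems can have
fractional optima and can encode undecidable questions.

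\subsection{The model and our results}

We use additive notation and alphabets $\Gamma=\F_2^d$. The case $d=1$ is the Boolean
model of \cite{GHKM23}.

\begin{definition}[Semirandom planted CSPs]
Let $Q$ be a distribution on $\Gamma^k$. An adversary chooses an assignment
$x^*\in\Gamma^n$ and a multiset $\cH$ of $m$ \emph{scopes} $C\in[n]^k$. Each scope then
receives the \emph{literals} $\ell_C=y_C+x^*_C$, where the $y_C\sim Q$ are independent
and $x_C=(x_{C_1},\dots,x_{C_k})$. The input is the list of pairs $(C,\ell_C)$. For a
predicate $P$ that holds on the support of $Q$, an assignment $x$ \emph{satisfies} $C$ if
$P(\ell_C+x_C)=1$.
\end{definition}

\begin{definition}[Threshold exponent]
An assignment $x$ \emph{explains} $C$ if $Q(y+x_C+x^*_C)=Q(y)$ for all $y$. Let $\thr(Q)$
be the infimum of all $\theta$ with the following property. For each constant $\eps>0$,
some polynomial-time algorithm, for all $x^*$ and all $\cH$ with $m\ge n^\theta$, outputs
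with probability $1-o(1)$ an assignment that explains at least $(1-\eps)m$ constraints.
Define $\thr_P(Q)$ in the same way, with ``satisfies'' in place of ``explains''.
\end{definition}

Thus $x$ explains $C$ when it induces the same distribution of literals on $C$ as $x^*$
does. An explained constraint is satisfied, so $\thr_P(Q)\le\thr(Q)$. When $Q$ is known,
the algorithm of \cite{GHKM23} meets the stronger goal and gives
$\thr(Q)\le\max(1,\deg(Q)/2)$. Throughout, $Q$ is fixed and constants may depend on it.

We call two distributions \emph{hard to distinguish} if no randomized polynomial-time
test is correct with probability $1-o(1)$ on both. Our main assumption is standard
\cite{Fei02,Ale03}, and it is supported by statistical query and sum-of-squares lower
bounds \cite{FPV18,KMOW17}.

\begin{conjecture}[Noisy XOR]\label{conj:xor}
Let $t\ge3$ and $\delta>0$, and let $z\in\F_2^N$ be uniform. Draw $N^{t/2-\delta}$
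independent samples $(D,b)$, where $D$ is a uniform tuple of $t$ distinct indices in
$[N]$, and $b$ is $\sum_{i\in D}z_i$ flipped with probability $1/4$. These are hard to
distinguish from samples in which the bits $b$ are independent and uniform.
\end{conjecture}

To treat the weaker goal of satisfying a predicate, we also use the analogous conjecture
for the XOR-MAJ predicates, which were designed to resist algebraic attacks \cite{AL18}.
It says that for these predicates the lower bound of \cite{FPV18} extends to all
efficient algorithms. We need it only in part (2) of Theorem~\ref{thm:rational}.

\begin{conjecture}[XOR-MAJ]\label{conj:maj}
For every $a\ge2$ there is an odd $b$ such that the following holds for all $\delta>0$.
Let $z\in\F_2^N$ be uniform. Draw $N^{(a+1)/2-\delta}$ independent samples $(D,w+z_D)$,
where $D$ is a uniform tuple of $a+b$ distinct indices and $w$ is a uniform solution of
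$w_1+\dots+w_a=\MAJ(w_{a+1},\dots,w_{a+b})$. These are hard to distinguish from samples
in which $w$ is uniform on $\F_2^{a+b}$.
\end{conjecture}

We say that $Q$ is \emph{solvable at $\tilde O(n^\theta)$} if a polynomial-time algorithm
explains $(1-\eps)m$ constraints with probability $1-n^{-\Omega(1)}$ whenever
$m\ge n^\theta(\log n/\eps)^{c}$, for some constant $c$.

\begin{mtheorem}[Rational thresholds]\label{thm:rational}
Let $\theta\ge24$ be rational.
\begin{enumerate}[(1)]
\item There is a Boolean $Q$ that is solvable at $\tilde O(n^\theta)$, and for which
Conjecture~\ref{conj:xor} implies $\thr(Q)=\theta$.
\item There is a Boolean predicate $P$ such that the uniform distribution $Q$ on
$P^{-1}(1)$ is solvable at $\tilde O(n^\theta)$, and Conjecture~\ref{conj:maj} implies
$\thr_P(Q)=\thr(Q)=\theta$.
\end{enumerate}
In both cases $r(Q)\le3$.
\end{mtheorem}

With random scopes, all of these CSPs are solved from $\tilde O(n^{3/2})$ constraints. We
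have not optimized the constant $24$. Over larger alphabets every rational $\theta>1$
occurs (Remark~\ref{rem:large}).

\begin{mtheorem}[Undecidable thresholds]\label{thm:undec}
From a matroid $M$ of positive rank one can compute a distribution $Q_M$ over the
alphabet $\F_2^2$, with rational probabilities, such that:
\begin{enumerate}[(1)]
\item if $M$ is not almost entropic, then $\thr(Q_M)<2$;
\item if $M$ is almost entropic, then Conjecture~\ref{conj:xor} implies $\thr(Q_M)=2$.
\end{enumerate}
Hence, under Conjecture~\ref{conj:xor}, it is undecidable whether a given $Q$ over
$\F_2^2$ has $\thr(Q)<2$.
\end{mtheorem}

Almost entropic matroids are defined in Section~\ref{sec:prelim}. We do not know whether
undecidability persists over the Boolean alphabet.

\parhead{A better bound for every planting distribution.}
Let $\leap(Q)$ be the least $L$ such that the biased parities of $Q$ can be ordered with
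each one within Hamming distance $L$ of the linear span of its predecessors. For
nonuniform $Q$ we have $r(Q)\le\leap(Q)\le\deg(Q)$. The name comes from the leap
complexity of \cite{ABM23}, which uses the union of the earlier sets where we use their
span.

\begin{mtheorem}[The leap bound]\label{thm:leap}
Every $Q$ is solvable at $\tilde O(n^{\max(1,\leap(Q)/2)})$. If $Q$ is Boolean,
nonuniform and invariant under all permutations of its coordinates, then
$\leap(Q)=r(Q)$.
\end{mtheorem}

For example, the balanced plantings of $k$-SAT in \cite{JMS07} are symmetric, with
$r(Q)=2$ and $\deg(Q)=k$. For them the semirandom bound drops from $\tilde O(n^{k/2})$ to
$\tilde O(n)$. The distributions in Theorem~\ref{thm:rational} have
$\leap(Q)\ge\lceil2\theta\rceil$, so their algorithm beats the leap bound whenever
$2\theta$ is not an integer.

\parhead{The role of restricted sumsets.}
The main ingredient of Theorem~\ref{thm:rational} is the following bound.

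\begin{mtheorem}[Restricted sumsets]\label{thm:sumset}
Let $q,s$ be positive even integers with $s\ge24q$, and let $\mathcal U$ be any finite
set of $s$-tuples $(u_1,\dots,u_s)$ of vectors over $\F_2$. Suppose that for each
$B\subseteq[s]$ of size $q$, the sum $\sum_{a\in B}u_a$ takes at most $n$ values on
$\mathcal U$. Then $u_1+\dots+u_s$ takes at most $n^{s/q}$ values on $\mathcal U$.
\end{mtheorem}

Equality holds when the $u_a$ range freely over disjoint sets of $n^{1/q}$ basis vectors.
When $\mathcal U$ is a product set, bounds of this shape are due to Balister and
Bollob\'as \cite{BB12} and to Madiman, Marcus and Tetali \cite{MMT12}. Our adversary may
correlate the summands arbitrarily, as in the sum-difference problems of Katz and Tao
\cite{KT99}. In this setting the bound can fail when $s/q$ is small
(Section~\ref{sec:challenge}).

The source of undecidability in Theorem~\ref{thm:undec} is a theorem of Yashfe
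\cite{Yas25}, which builds on \cite{KY22}. Kupavskii and Terekhov \cite{KT26} recently
connected the same matroids to extremal exponents of set systems. Our reduction also uses
a greedy argument from database theory \cite{ANS17} and the type-class construction of
Chan and Yeung \cite{CY02}.

\section{Technical Overview}

\subsection{Known parities merge unknowns}

A biased parity of $Q$ gives one noisy linear equation per constraint. If we split the
equation into two halves and treat each half as an unknown, we get a noisy $2$-XOR
instance. The algorithm of \cite{GHKM23} denoises almost all of it once the equations
outnumber the unknowns by a polylogarithmic factor. A parity of size $k$ has up to
$n^{k/2}$ halves, which accounts for the usual threshold.

Now suppose we already know $x^*_1+x^*_2+x^*_3+x^*_4$. Then $x_1+x_2$ and $x_3+x_4$ are
the same unknown up to a known shift. So it suffices to count halves modulo the span of
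everything that we know.

\subsection{Fractional exponents over a large alphabet}

Start with noisy $2s$-XOR on $N$ variables, and call the $2s$ slots of an equation
\emph{atoms}. Build a new constraint with one position for each set of $q$ atoms. That
position holds a variable over $\F_2^q$, which lists the $q$ corresponding bits. The new
instance has $n\approx N^q$ variables, so it should be hard below $N^s=n^{s/q}$
constraints.

No other choice of scopes is harder. Two positions that share an atom agree on it under
$Q$, and this reveals exact linear relations. Modulo these relations, each constraint
determines vectors $u_1,\dots,u_{2s}$, any $q$ of which are specified by a single
variable. By Shearer's inequality, $(u_1,\dots,u_s)$ takes at most $n^{s/q}$ values, as
in the join-size bound of \cite{AGM13}. So there are only $O(n^{s/q})$ halves.

\subsection{The challenge for Boolean variables and our strategy}\label{sec:challenge}

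A Boolean variable can hold only the \emph{sum} of $q$ atoms, and sums allow
cancellation. For example, let $q=4$ and $s=6$. Give each triple $c\subseteq[6]$ a vector
$g_c$ that ranges over its own $n^{1/8}$ basis vectors, and put $u_a=\sum_{c\ni a}g_c$. A
sum of four $u_a$'s contains $8$ of the $g_c$, while the total sum contains all $20$. The
total thus takes $n^{5/2}$ values, far more than $n^{s/q}=n^{3/2}$.

We show that cancellation does not pay when $s$ is large. Split $[s]$ into blocks of size
$q$ and one remainder. To exceed $n^{s/q}$, the adversary must put excess entropy into
the remainder and lose little when adding the blocks. But if little is lost, then the sum
of two blocks nearly determines both of them, and we deduce that entropy is nearly
additive on small sets. Doubling the size of the remainder would then nearly double its
excess. This limits the largest excess to a constant multiple of the loss, and with $24$
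blocks the loss cancels the gain.

\subsection{Dependent atoms and matroids}

A letter of $\F_2^2$ holds two sums at once. If the first sum already uses all $\log n$
bits of entropy available at that position, then the second must be a function of the
first. This lets us impose the dependencies of a matroid on the atoms. We add biased
parities indexed by bases, arranged so that learning any one of them makes the rest easy.
The adversary must therefore give full entropy to all bases simultaneously, which is
possible precisely when the matroid is almost entropic.

\subsection{Organization}

Section~\ref{sec:prelim} collects notation and the results that we cite.
Section~\ref{sec:learn} develops the learning step and proves Theorem~\ref{thm:leap}.
Section~\ref{sec:rational} proves Theorems~\ref{thm:sumset} and~\ref{thm:rational}, and
Section~\ref{sec:matroid} proves Theorem~\ref{thm:undec}.

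\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.}
A \emph{parity} is a vector $T\in\Gamma^k$. Its \emph{weight} is the number of $i\in[k]$
with $T_i\ne0$, and distances between parities are measured by weight. Its \emph{bias} is
$\beta(T)=\E_{y\sim Q}(-1)^{\ip{T,y}}$, and $\Spec(Q)=\{T:\beta(T)\neq0\}$. For a scope
$C$, let $e_T(C)\in\Gamma^n$ be the vector with $\ip{e_T(C),x}=\ip{T,x_C}$ for all $x$.
It is linear in $T$.

We say that $T$ is \emph{known on} $\cH'\subseteq\cH$ if we have the values
$\ip{T,x^*_C}$ for all $C\in\cH'$. Sums of known parities are known. By Fourier
inversion, $x$ explains $C$ if $\ip{T,x_C}=\ip{T,x^*_C}$ for all $T\in\Spec(Q)$. So once
all of $\Spec(Q)$ is known on $\cH'$, Gaussian elimination finds an assignment that
explains every constraint in $\cH'$.

\subsection{Noisy XOR on arbitrary hypergraphs}

\begin{fact}[{\cite[Theorem 3]{GHKM23}}]\label{fact:ghkm}
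There is a universal constant $c$ such that the following holds for $j\ge2$,
$\eta\in[0,1/2)$ and $\eps\in(0,1)$. Let $\cG$ be any $j$-uniform hypergraph on $N$
vertices with
\[
|\cG|\ \ge\ cN^{j/2}\cdot\frac{j^4\log^3N}{\eps^5(1-2\eta)^4}.
\]
Label each hyperedge by its parity under an arbitrary assignment, flipped independently
with probability $\eta$. A polynomial-time algorithm discards at most $\eps|\cG|$
hyperedges, chosen from $\cG$ alone, and with probability $1-N^{-\Omega(1)}$ identifies
exactly which of the other labels were flipped.
\end{fact}

\subsection{Entropy and matroids}

Random variables have finite support, and $H$ and $I$ denote entropy and mutual
information in bits. The \emph{entropy function} of $(Y_a)_{a\in U}$ is
$S\mapsto H(Y_S)$, where $Y_S=(Y_a)_{a\in S}$. A pointwise limit of entropy functions is
\emph{almost entropic}, and a matroid is almost entropic if its rank function is.

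\begin{fact}[\cite{ZY97,CGFS86}]\label{fact:cone}
The almost entropic functions on a finite set form a closed convex cone. Each such
function $g$ is monotone and submodular, and it obeys Shearer's inequality: the average
of $g$ over the $i$-element subsets of a nonempty set $S$ is at least
$\frac{i}{|S|}g(S)$.
\end{fact}

\begin{fact}[\cite{Yas25}]\label{fact:yashfe}
No algorithm decides whether a given finite matroid is almost entropic.
\end{fact}

\section{From Known Parities to New Ones}\label{sec:learn}

Fix $\eps\in(0,1)$. We say that we can \emph{learn $T$ on $\cH'$ at cost $N$} if a
polynomial-time procedure does the following. It discards at most
$\eps|\cH'|+N(\log n/\eps)^{O(1)}$ constraints of $\cH'$, chosen from the scopes alone.
Then, with probability $1-n^{-\Omega(1)}$, it outputs $\ip{T,x^*_C}$ for all the remaining
$C\in\cH'$.

\subsection{The learning step}

\begin{lemma}[Learning one parity]\label{lem:step}
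Fix $T\in\Spec(Q)$, parities $S_1,\dots,S_j$ with $j\ge2$, and $\alpha\ge1$. Let
$\cH'\subseteq\cH$ and a subspace $\Lambda\subseteq\Gamma^n$ depend only on the scopes.
Suppose that
\begin{enumerate}[(1)]
\item $e_T(C)\equiv e_{S_1}(C)+\dots+e_{S_j}(C)\pmod\Lambda$ for all $C\in\cH'$, and
\item for each $i$, the vectors $e_{S_i}(C)$ with $C\in\cH'$ lie in at most $n^\alpha$
cosets of $\Lambda$.
\end{enumerate}
Given $\ip{v,x^*}$ for all $v$ in a spanning set of $\Lambda$, we can learn $T$ on $\cH'$
at cost $n^{j\alpha/2}$.
\end{lemma}

\begin{proof}
Use Gaussian elimination to find $x^0$ with $\ip{v,x^0}=\ip{v,x^*}$ for all
$v\in\Lambda$. Then $v\mapsto\ip{v,x^*+x^0}$ is well defined on $\Gamma^n/\Lambda$. Create
a vertex $(i,v)$ for each $i\in[j]$ and each coset $v$ that contains some $e_{S_i}(C)$,
and regard $\ip{v,x^*+x^0}$ as its hidden value. Add isolated vertices until there are
$N=j\lceil n^\alpha\rceil$ in total.

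Give $C$ the hyperedge $\{(i,e_{S_i}(C)+\Lambda):i\in[j]\}$. By (1), its hidden parity is
$\ip{T,x^*_C+x^0_C}$. Label it by
\[
\ip{T,\ell_C+x^0_C}=\ip{T,x^*_C+x^0_C}+\ip{T,y_C},
\]
and flip all labels if $\beta(T)<0$. The labels are now wrong independently with
probability $\eta=(1-|\beta(T)|)/2<1/2$. The correct label of $C$ determines
$\ip{T,x^*_C}$.

Hyperedges may repeat, so we cannot apply Fact~\ref{fact:ghkm} directly. Let
$\mu=\lceil2(j\alpha+1)\beta(T)^{-2}\ln n\rceil$, and decode each hyperedge of
multiplicity at least $\mu$ by majority vote. There are at most $n^{j\alpha}$ distinct
hyperedges, so by Hoeffding's inequality all votes are correct with probability at least
$1-1/n$. Split the other constraints into at most $\mu$ layers, each without repeated
hyperedges. Discard the layers that are too small for Fact~\ref{fact:ghkm}, and apply the
fact to the rest. In total we discard at most
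$\eps|\cH'|+O(\mu N^{j/2}\eps^{-5}\log^3N)$ constraints.
\end{proof}

\begin{corollary}\label{cor:leap}
Suppose that a subspace $W$ of parities is known on a set $\cH'$ that depends only on the
scopes. If $T\in\Spec(Q)$ is within distance $L$ of $W$, then we can learn $T$ on $\cH'$
at cost $n^{\max(1,L/2)}$.
\end{corollary}

\begin{proof}
Let $j=\max(2,L)$, and write $T\equiv S_1+\dots+S_j\pmod W$ with each $S_i$ of weight at
most $1$. Each $e_{S_i}(C)$ is determined by one entry of $C$. Apply
Lemma~\ref{lem:step} with $\alpha=1$ and $\Lambda=\spn\{e_S(C):S\in W,\ C\in\cH'\}$.
\end{proof}

\parhead{Composing steps.}
Each of our algorithms makes a constant number of learning steps. The steps reuse the
same literals, but every $\cH'$ and $\Lambda$ that occurs depends only on the scopes. We
may therefore analyze the execution in which each step receives correct values from the
earlier ones. By a union bound all its steps succeed with probability $1-n^{-\Omega(1)}$,
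and then it coincides with the real execution. After rescaling $\eps$, we conclude that
$Q$ is solvable at $\tilde O(n^\theta)$ whenever steps of cost at most $n^\theta$ make
all of $\Spec(Q)$ known on the constraints that are kept.

\begin{proof}[Proof of Theorem~\ref{thm:leap}]
Apply Corollary~\ref{cor:leap} along an ordering that witnesses $\leap(Q)$.

Now let $Q$ be Boolean and symmetric, and let $r=r(Q)$. All parities of weight $r$ are
biased, and we list them first. If $r=k$, there are no other nonzero biased parities. If
$r<k$, their span contains every vector of weight $2$, and hence every vector of even
weight. Each remaining parity is within distance $1$ of this span.
\end{proof}

\subsection{Lifted distributions}

Both of our constructions have the following form. We identify subsets of a finite set
$U$ with vectors in $\F_2^U$, so that $S+S'$ is the symmetric difference.

\begin{definition}[Lifted distribution]
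Let $Q_0$ be a distribution on $\F_2^U$, and call the elements of $U$ \emph{atoms}. Let
each position $i\in[k]$ \emph{read} $d$ subsets $S_{i,1},\dots,S_{i,d}$ of $U$. Define
$\pi\colon\F_2^U\to\Gamma^k$ by $\pi(w)_i=(\ip{S_{i,1},w},\dots,\ip{S_{i,d},w})$. The
\emph{lift} of $Q_0$ is the law $Q$ of $\pi(w)$ for $w\sim Q_0$. A subset of $U$ is
\emph{visible} if it is a sum of sets that are read.
\end{definition}

The visible sets are those of the form $\pi^\top T$, and the bias of $T$ under $Q$ equals
that of $\pi^\top T$ under $Q_0$. Let $W_0=\ker\pi^\top$. For $T\in W_0$ we have
$\ip{T,\ell_C}=\ip{T,x^*_C}$, so $W_0$ is known on all of $\cH$. We may therefore speak
of knowing or learning a visible set $S$, meaning any $T$ with $\pi^\top T=S$. To solve
$Q$, it suffices to learn the visible sets in $\Spec(Q_0)$.

Let $\Lambda_0=\spn\{e_T(C):T\in W_0,\ C\in\cH\}$. For a visible set $S=\pi^\top T$, put
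\[
v_S(C)=e_T(C)+\Lambda_0\ \in\ \Gamma^n/\Lambda_0 .
\]
This does not depend on the choice of $T$. It is linear in $S$, and it can be computed
from the scopes.

\begin{lemma}[Learning in a lift]\label{lem:lift}
Let $\cH'\subseteq\cH$ depend only on the scopes, and let $S\in\Spec(Q_0)$ be visible.
\begin{enumerate}[(1)]
\item For each position $i$, the tuple $(v_{S_{i,1}}(C),\dots,v_{S_{i,d}}(C))$ takes at
most $n$ values on $\cH$.
\item Suppose $S=S'+S''$ with $S',S''$ visible, and $v_{S'},v_{S''}$ each take at most
$n^\alpha$ values on $\cH'$, where $\alpha\ge1$. Then we can learn $S$ on $\cH'$ at cost
$n^\alpha$.
\item Suppose $S$ is the sum of a set known on $\cH'$ and two sets that are read. Then we
can learn $S$ on $\cH'$ at cost $n$.
\end{enumerate}
\end{lemma}

\begin{proof}
The tuple in (1) is a function of $C_i$. Part (2) is Lemma~\ref{lem:step} with $j=2$ and
$\Lambda=\Lambda_0$. Part (3) is Corollary~\ref{cor:leap} with $L=2$.
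\end{proof}

For the lower bounds, let $V$ be the image of $\pi$. A \emph{null instance} has arbitrary
scopes, and its literals are independent and uniform on $V$.

\begin{lemma}[Solving implies testing]\label{lem:test}
Let $Q$ be a lift and let $\theta'>1$. Suppose that either
\begin{enumerate}[(1)]
\item $Q$ is not uniform on $V$, and $\thr(Q)<\theta'$; or
\item $P^{-1}(1)$ is a subset of $V$ of size $|V|/2$, and $\thr_P(Q)<\theta'$.
\end{enumerate}
Then a polynomial-time test distinguishes planted from null instances with
$m=\lceil n^{\theta'}\rceil$ constraints, with error $o(1)$ for all scopes and all $x^*$.
\end{lemma}

\begin{proof}
In case (1), define the score of $x$ as $\frac1m\sum_CQ(\ell_C+x_C)$, and set
$3\eps=\sum_yQ(y)^2-1/|V|$. This is positive because $Q$ is supported on $V$ and is not
uniform there. In a planted instance, $x^*$ has score $\sum_yQ(y)^2\pm o(1)$ with high
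probability. An assignment that explains $(1-\eps)m$ constraints then has score at least
$1/|V|+2\eps-o(1)$.

In a null instance, the score of a fixed $x$ is an average of independent $[0,1]$-valued
terms, each with mean at most $1/|V|$. Hoeffding's inequality and a union bound over the
$|\Gamma|^n$ assignments show that, with high probability, all scores are below
$1/|V|+\eps$. So the test runs the solver and compares the score of its output with
$1/|V|+\eps$.

In case (2), use the fraction of satisfied constraints as the score. The solver reaches
$0.9$ on planted instances, and the same union bound gives at most $0.6$ on null
instances.
\end{proof}

\section{From Restricted Sumsets to Rational Thresholds}\label{sec:rational}

\subsection{An entropy inequality for dependent sums}

In our application only sums over sets of even size are defined, so we state the
inequality in that generality.

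\begin{lemma}[Shearer's inequality for sums]\label{lem:entropy}
Let $q,s$ be positive even integers with $s\ge24q$. Let $(X_S)$ be random vectors over
$\F_2$, indexed by the even-size subsets of $[s]$, with $X_{S+S'}=X_S+X_{S'}$. If
$H(X_B)\le h$ whenever $|B|=q$, then $H(X_{[s]})\le(s/q)\,h$.
\end{lemma}

\begin{proof}
We may assume $h>0$. Let $\sigma$ be an independent uniform permutation of $[s]$, and put
$Y_S=X_{\sigma(S)}$. In this proof, all entropies and mutual informations are conditioned
on $\sigma$ and measured in units of $h$, and all sets have even size. Then
$H(Y_S)=f(|S|)$ for some function $f$. It satisfies $f(0)=0$, $f(q)\le1$, and
$f(i+j)\le f(i)+f(j)$ when $i+j\le s$.

Define the \emph{excess} $g(i)=f(i)-i/q$, which is also subadditive. We must show that
$g(s)\le0$. Define the \emph{losses} $\delta_2=-g(2q)$ and $\delta_4=-g(4q)$. By
subadditivity, $0\le2\delta_2\le\delta_4$.

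\parhead{Step 1: a sum of $2q$ terms nearly determines its subsums.}
Let $|S|=2q$. If $B\subseteq S$ has size $q$, then
\[
H(Y_B\mid Y_S)=H(Y_B,Y_{S\setminus B})-H(Y_S)\le2-f(2q)=\delta_2 .
\]
Every $R\subseteq S$ is a sum $B+B'$ of two such sets. Indeed, split $R$ into two equal
halves, and add the same $q-|R|/2$ elements of $S\setminus R$ to both. Hence
\begin{equation}\label{eq:det}
H(Y_R\mid Y_S)\le2\delta_2 .
\end{equation}

\parhead{Step 2: disjoint sums are nearly independent.}
Let $R,R'$ be disjoint sets of size at most $2q$. Extend them to disjoint sets $S,S'$ of
size $2q$. The pair $(Y_S,Y_{S'})$ determines $Y_{S\cup S'}$, so
$I(Y_S;Y_{S'})\le2f(2q)-f(4q)=\delta_4-2\delta_2$. With \eqref{eq:det}, this gives
\begin{equation}\label{eq:ind}
I(Y_R;Y_{R'})\le I(Y_S;Y_{S'})+H(Y_R\mid Y_S)+H(Y_{R'}\mid Y_{S'})\le\delta_4+2\delta_2 .
\end{equation}
Now take any $R\subseteq S$ with $|R|=i$ and $|S|=2q$. By \eqref{eq:det} and
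\eqref{eq:ind},
\[
f(i)+f(2q-i)=H(Y_S)+H(Y_R\mid Y_S)+I(Y_R;Y_{S\setminus R})\le2+\delta_4+3\delta_2 .
\]
Since $\delta_2\le\delta_4/2$, we obtain
\begin{equation}\label{eq:compl}
g(i)+g(2q-i)\le\tfrac52\delta_4 .
\end{equation}

\parhead{Step 3: doubling the largest excess.}
Let $G$ be the maximum of $g$ on $\{0,2,\dots,q-2\}$, attained at $i$. Then $g(2i)\le G$.
This is immediate if $2i<q$, and otherwise $g(2i)\le g(q)+g(2i-q)\le G$. Write
$4q=2i+2(2q-i)$. Subadditivity and \eqref{eq:compl} give
\[
-\delta_4=g(4q)\le g(2i)+2g(2q-i)\le G+5\delta_4-2G .
\]
Thus $G\le6\delta_4$. Finally, write $s=6\cdot4q+jq+i'$ with $j\ge0$ and
$i'\in\{0,2,\dots,q-2\}$. Then
\[
g(s)\le6g(4q)+jg(q)+g(i')\le-6\delta_4+G\le0 . \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sumset}]
Keep one tuple for each value of the total sum, and sample uniformly from the kept
tuples. Apply Lemma~\ref{lem:entropy} to $X_S=\sum_{a\in S}u_a$ with $h=\log_2n$.
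\end{proof}

\subsection{Proof of Theorem~\ref{thm:rational}}

\parhead{The distributions.}
Write $\theta=s/q$ with $s$ and $q$ even. Let $U=A\sqcup J$, where $|A|=2s-1$. We use two
base distributions $Q_0$ on $\F_2^U$.
\begin{enumerate}[(1)]
\item For part (1), let $|J|=1$. The parity of $w\sim Q_0$ is odd with probability $1/4$,
and $w$ is uniform given its parity.
\item For part (2), let $|J|$ be the odd number $b$ that Conjecture~\ref{conj:maj}
provides for $a=2s-1$. Then $Q_0$ is uniform on the solutions of $\ip{A,w}=\MAJ(w_J)$.
(The algorithm below works for every odd $b$.)
\end{enumerate}
In $\pm1$ notation, majority is an odd function that is correlated with each of its
inputs. So in both cases, every nonempty set in $\Spec(Q_0)$ has the form $A\cup O$ with
$O\subseteq J$ of odd size, and $A\cup\{i\}\in\Spec(Q_0)$ for all $i\in J$.

Let $Q$ be the Boolean lift with one position for each $q$-subset $B\subseteq U$, which
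reads $B$. Every pair of atoms is a sum of two $q$-sets, so the visible sets are exactly
those of even size. In particular, all of $\Spec(Q_0)$ is visible, and $Q$ is not uniform
on $V$. If $|B\cap B'|=q/2$, then the three positions $B$, $B'$ and $B+B'$ form a parity
in $W_0$. Hence $r(Q)\le3$. A biased parity outside $W_0$ must cover at least $2s$ atoms
by $q$-sets, so $\leap(Q)\ge\lceil2\theta\rceil$.

In case (2), let $P$ be the indicator of the support of $Q$. The kernel of $\pi$ consists
of the two constant vectors. Complementing $w$ flips both $\ip{A,w}$ and $\MAJ(w_J)$, so
the support of $Q_0$ is a union of cosets of this kernel. It is also half of $\F_2^U$.
Therefore $P^{-1}(1)$ is half of $V$, and $Q$ is uniform on it.

\parhead{The algorithm.}
Fix $i_0\in J$, and split $A\cup\{i_0\}$ into sets $S',S''$ of size $s$. Choose one
constraint for each value of $v_{S'}$, and let $C$ be uniform among the chosen
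constraints. The vectors $X_S=v_S(C)$, for even-size $S\subseteq S'$, are linear in $S$.
By Lemma~\ref{lem:lift}(1), $H(X_B)\le\log_2n$ for every $q$-set $B$.
Lemma~\ref{lem:entropy} now shows that $v_{S'}$ takes at most $n^{s/q}$ values on $\cH$.
The same holds for $v_{S''}$.

By Lemma~\ref{lem:lift}(2), we can learn $A\cup\{i_0\}$ at cost $n^\theta$. Each other
set $A\cup\{i\}$ differs from it by a pair, so Lemma~\ref{lem:lift}(3) learns it at cost
$n$. These sets span all of $\Spec(Q_0)$. Hence $Q$ is solvable at $\tilde O(n^\theta)$.

\parhead{The lower bound.}
Consider samples $(D,\lambda)$, where $D=(D_a)_{a\in U}$ is a uniform tuple of distinct
indices in $[N]$, and $\lambda$ is either $w+z_D$ with $w\sim Q_0$ or uniform on
$\F_2^U$. For any $\delta>0$, the two cases are hard to distinguish from $N^{s-\delta}$
samples. In case (2) this is Conjecture~\ref{conj:maj}. In case (1) it is
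Conjecture~\ref{conj:xor} with $t=2s$, once we replace each label by a uniform vector of
that parity.

Create a variable for each $q$-subset $K\subseteq[N]$, so that $n=\binom Nq$, and let
$x^*_K=\sum_{i\in K}z_i$. Turn a sample $(D,\lambda)$ into the constraint with literals
$\pi(\lambda)$ and with variable $\{D_a:a\in B\}$ in position $B$. Then
$x^*_C=\pi(z_D)$. Planted samples therefore give $\ell_C=\pi(w)+x^*_C$, with $w$
independent of the scopes, which is a semirandom planted instance for $Q$. Uniform
samples give a null instance.

Suppose that $\thr(Q)<\theta$ in case (1), or $\thr_P(Q)<\theta$ in case (2). Then
Lemma~\ref{lem:test} applies with some $\theta'\in(1,\theta)$. The resulting test uses
$\lceil n^{\theta'}\rceil\le\lceil N^{q\theta'}\rceil$ samples, and $q\theta'<s$. This
contradicts the conjecture. \qed

\begin{remark}[Larger alphabets]\label{rem:large}
Let $\theta=s/q>1$ be any rational. Take $Q_0$ as in case (1) and $\Gamma=\F_2^q$, and
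let position $B$ read the $q$ singletons of $B$. In the algorithm,
Fact~\ref{fact:cone} replaces Lemma~\ref{lem:entropy}:
\[
H(v_{S'}(C))\le H\big((v_{\{a\}}(C))_{a\in S'}\big)\le\tfrac sq\log_2n .
\]
The lower bound is unchanged, except that the variables are now $q$-tuples over $[N]$,
whose values list the corresponding bits of $z$. So Conjecture~\ref{conj:xor} gives
$\thr(Q)=\theta$.
\end{remark}

\section{From Matroids to Planted CSPs}\label{sec:matroid}

\subsection{Setup}

Let $M$ be a matroid of rank $\rho\ge1$ on a set $E$. Let $M'$ be its direct sum with the
free matroid on a new set $F$ of size $\rho$, and let $E'=E\sqcup F$. We write $\rk$ and
$\cl$ for rank and closure in $M'$. The bases of $M'$ are the sets $B^\circ\cup F$, where
$B^\circ$ is a basis of $M$. Call $(I,a)$ a \emph{dependency} if $I$ is an independent
set of $M'$ of size $\rho$ and $a\in\cl(I)$. Every $a\in E'$ occurs in a dependency, with
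$I$ either $F$ or a basis of $M$.

\begin{definition}[The distribution $Q_M$]
The atoms are $U=E'\times\{1,2\}$. For $S\subseteq E'$ write $S^j=S\times\{j\}$. To sample
$w\sim Q_0$, choose independent uniform bases $B_1,B_2$ of $M'$. Then choose $w$ uniformly
subject to $\ip{B_1^1\cup B_2^2,w}$ being equal to an independent bit that is $1$ with
probability $1/4$. The lift $Q_M$ has one position $(j,I,a)$ for each $j\in\{1,2\}$ and
each dependency $(I,a)$. This position reads the two sets $I^j$ and $\{a\}^j$.
\end{definition}

All subsets of $U$ are visible. The nonempty sets in $\Spec(Q_0)$ are exactly the sets
$B_1^1\cup B_2^2$, so $Q_M$ is not uniform on $V$.

\subsection{An entropy program that recognizes the matroid}

For random vectors $(Z_a)_{a\in E'}$ in a common vector space over $\F_2$, write
$Z^+_S=\sum_{a\in S}Z_a$. Define
\[
\omega(M)=\sup\ \min_{B\text{ basis of }M'}\ \frac{H(Z^+_B)}h ,
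\]
where the supremum is over all $h>0$ and all $(Z_a)$ with $H(Z^+_I,Z_a)\le h$ for every
dependency $(I,a)$. A basis of $M'$ splits into two independent sets of size $\rho$, so
$\omega(M)\le2$.

\begin{lemma}\label{lem:omega}
If $\omega(M)=2$, then $M$ is almost entropic.
\end{lemma}

\begin{proof}
Take a sequence of feasible solutions whose values tend to $2$. Since $H(Z_a)\le h$, we
can pass to a subsequence along which the joint entropies $H(Z_S)/h$ converge to a
function $g(S)$. By Fact~\ref{fact:cone}, $g$ is almost entropic. We claim that
\begin{equation}\label{eq:g}
g(B)\ge2\ \text{ for every basis $B$ of $M'$},\qquad
g(S)\le1\ \text{ whenever }\rk(S)\le\rho .
\end{equation}
The first claim holds because $Z_B$ determines $Z_B^+$. For the second, choose an
independent set $I$ of size $\rho$ with $S\subseteq\cl(I)$, and extend $I$ to a basis
$B$. Then
\[
H(Z^+_I)\ge H(Z^+_B)-H(Z^+_{B\setminus I})\ge(1-o(1))h .
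\]
It follows that $H(Z_a\mid Z^+_I)=o(h)$ for every $a\in\cl(I)$. Hence
$H(Z_S)\le(1+o(1))h$.

For $S\subseteq E$, let $g'(S)=g(S\cup F)-g(F)$. This is the limit of
$H(Z_S\mid Z_F)/h$, which is a nonnegative combination of entropy functions. So $g'$ is
almost entropic, and it remains to show that $g'(S)=\rk(S)/\rho$.

Let $B^\circ$ be any basis of $M$. By \eqref{eq:g},
$2\le g(B^\circ\cup F)\le g(B^\circ)+g(F)\le2$. Thus $g(F)=1$ and $g'(B^\circ)=1$. Now let
$S\subseteq E$ have rank $i$. Shearer's inequality gives $F'\subseteq F$ of size $\rho-i$
with $g(F')\ge1-i/\rho$. Since $\rk(S\cup F')=\rho$, submodularity and \eqref{eq:g} yield
\[
g'(S)\le g(S\cup F')-g(F')\le i/\rho .
\]
For the reverse inequality, extend a maximal independent set $I\subseteq S$ to a basis
$B^\circ$ of $M$. Applying the upper bound to $B^\circ\setminus I$, we get
$g'(S)\ge g'(I)\ge g'(B^\circ)-g'(B^\circ\setminus I)\ge i/\rho$.
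\end{proof}

\subsection{The algorithm}

Different constraints may need different bases. We choose them by a greedy rule, in the
manner of the output-size bound for disjunctive rules in \cite{ANS17}.

\begin{mdframed}
\begin{algorithm}[Algorithm for $Q_M$]\label{alg:matroid}\mbox{}
\begin{description}
\item[Input:] A semirandom planted instance for $Q_M$.
\item[Output:] An assignment that explains most constraints.
\item[Operation:]\mbox{}
\begin{enumerate}
\item For $j=1,2$, build a list $\cL_j$ by scanning $\cH$. Add $C$ if
$v_{B^j}(C)\ne v_{B^j}(C')$ for every basis $B$ of $M'$ and every $C'$ already in $\cL_j$.
\item For each $C$ and $j$, choose a basis $B_j$ such that
$v_{B_j^j}(C)=v_{B_j^j}(C')$ for some $C'\in\cL_j$. Group the constraints by the pair
$(B_1,B_2)$.
\item On each group, learn its set $B_1^1\cup B_2^2$. Then learn the other sets in
$\Spec(Q_0)$, changing one basis at a time.
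\item Solve the linear equations known on the constraints that were kept.
\end{enumerate}
\end{description}
\end{algorithm}
\end{mdframed}

\begin{lemma}\label{lem:upper}
$Q_M$ is solvable at $\tilde O(n^\alpha)$, where $\alpha=\max(1,\omega(M))$.
\end{lemma}

\begin{proof}
The choice in Step 2 is possible. A constraint in $\cL_j$ matches itself, and any other
constraint was rejected because of a match. The groups depend only on the scopes, and
there are a constant number of them.

Let $C$ be uniform in $\cL_j$, and put $Z_a=v_{\{a\}^j}(C)$. By linearity,
$Z^+_S=v_{S^j}(C)$. Lemma~\ref{lem:lift}(1) shows that $(Z_a)$ is feasible with
$h=\log_2n$. By the greedy rule, $H(Z^+_B)=\log_2|\cL_j|$ for every basis $B$. Hence
$|\cL_j|\le n^{\omega(M)}$.

So on the group $(B_1,B_2)$, each of $v_{B_1^1}$ and $v_{B_2^2}$ takes at most $n^\alpha$
values. By Lemma~\ref{lem:lift}(2), we can learn $B_1^1\cup B_2^2$ on this group at cost
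$n^\alpha$. Any two bases of $M'$ contain $F$, so their sum is a sum of two bases of $M$.
Each copy of a basis of $M$ is read at some position. Lemma~\ref{lem:lift}(3) therefore
performs each change of basis at cost $n$.
\end{proof}

\subsection{Hard instances from an almost entropic matroid}

\begin{lemma}\label{lem:lower}
If $M$ is almost entropic and Conjecture~\ref{conj:xor} holds, then $\thr(Q_M)\ge2$.
\end{lemma}

\begin{proof}
Suppose that $\thr(Q_M)<2-\delta$ for some $\delta\in(0,1)$. We construct a test for noisy
$4\rho$-XOR on $N$ variables that uses at most $N^{2\rho-\rho\delta/4}$ samples.

\parhead{Step 1: a distribution with uniform marginals.}
Let $\xi=\delta/16$. Adding independent uniform bits for $F$ shows that $M'$ is almost
entropic. So we can fix $(Y_a)_{a\in E'}$, with rational probabilities, such that
$|H(Y_S)-\rk(S)|<\xi$ for all $S$. Let $p$ be a multiple of the common denominator.
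Following \cite{CY02}, let $\cT$ be the set of length-$p$ sequences of values of $Y$
whose empirical distribution is exactly the law of $Y$.

For $X\in\cT$, let $X_S$ be its termwise projection to the coordinates in $S$, and let
$\cT_S$ be the set of these projections. Permutations of the $p$ terms act transitively
on $\cT$. So if $X$ is uniform on $\cT$, then $X_S$ is uniform on $\cT_S$. The size of
$\cT_S$ is a multinomial coefficient, equal to $2^{pH(Y_S)-O(\log p)}$. With $K=2^p$ and
$p$ large, we get
\[
K^{\rk(S)-\xi}\le|\cT_S|\le K^{\rk(S)+\xi}.
\]
Take the largest admissible $p$ with $2|E'|K^{1+\xi}\le N$. Then $N=O(K^{1+\xi})$, and
$\cT$ has size polynomial in $N$. Fix an injection $\iota$ from the triples $(j,a,X_a)$
into $[N]$.

\parhead{Step 2: the variables and scopes.}
For each position $(j,I,a)$, create one variable for each element $X_{I\cup\{a\}}$ of
$\cT_{I\cup\{a\}}$. Since $\rk(I\cup\{a\})=\rho$, the number of variables satisfies
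$K^{\rho-\xi}\le n\le O(K^{\rho+\xi})$. If $z$ is the secret of the XOR instance, the
planted value of this variable is
\[
\Big(\sum_{a'\in I}z_{\iota(j,a',X_{a'})},\ \ z_{\iota(j,a,X_a)}\Big).
\]
A pair $(X^{(1)},X^{(2)})\in\cT^2$ defines the scope $C$ that has $X^{(j)}_{I\cup\{a\}}$
in position $(j,I,a)$. Then $x^*_C=\pi(\zeta)$, where $\zeta\in\F_2^U$ has entries
$\zeta_{(a,j)}=z_{\iota(j,a,X^{(j)}_a)}$.

\parhead{Step 3: generating a constraint.}
Choose independent uniform bases $B_1,B_2$ of $M'$. Let $\cD$ be the set of tuples
$(\iota(j,a,X^{(j)}_a))_{j\in\{1,2\},\,a\in B_j}$, with entries in a fixed order, as
$X^{(1)},X^{(2)}$ range over $\cT$. Each tuple has $4\rho$ distinct entries, and $\cD$ is
in bijection with $\cT_{B_1}\times\cT_{B_2}$.

Read fresh XOR samples until one, say $(D,b)$, has $D\in\cD$. Choose $(X^{(1)},X^{(2)})$
uniformly among the pairs that produce $D$. Choose $\lambda\in\F_2^U$ uniformly subject
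to $\ip{B_1^1\cup B_2^2,\lambda}=b$. Output the scope defined by $(X^{(1)},X^{(2)})$,
with literals $\pi(\lambda)$.

The accepted tuple is uniform on $\cD$. By Step 1, the pair $(X^{(1)},X^{(2)})$ is then
uniform on $\cT^2$, whatever the bases are. So it is independent of the bases and of the
noise in $b$. For planted samples, $b$ is $\ip{B_1^1\cup B_2^2,\zeta}$ plus this noise.
Hence $w=\lambda+\zeta$ has law $Q_0$ even given $z$ and the pair, and the literals are
$\pi(w)+x^*_C$. For samples with uniform labels, $\lambda$ is uniform. Independent
repetitions thus produce a planted instance in the first case and a null instance in the
second.

\parhead{Step 4: counting samples.}
A sample is accepted with probability at least
$K^{4\rho-2\xi}/N^{4\rho}=\Omega(K^{-6\rho\xi})$. We generate
$m=\lceil n^{2-\delta}\rceil=O(K^{2\rho-\rho\delta+2\rho\xi})$ constraints. The expected
number of samples read is therefore
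\[
O(K^{2\rho-\rho\delta+8\rho\xi})=O(N^{2\rho-\rho\delta/2}).
\]
By Markov's inequality, $N^{2\rho-\rho\delta/4}$ samples suffice with probability
$1-o(1)$. Lemma~\ref{lem:test}(1) now gives the required test, which contradicts
Conjecture~\ref{conj:xor} for $t=4\rho$.
\end{proof}

\subsection{Finishing the proof of Theorem~\ref{thm:undec}}

If $M$ is not almost entropic, then $\omega(M)<2$ by Lemma~\ref{lem:omega}, and so
$\thr(Q_M)<2$ by Lemma~\ref{lem:upper}. If $M$ is almost entropic, then under
Conjecture~\ref{conj:xor}, Lemmas~\ref{lem:upper} and~\ref{lem:lower} give
$\thr(Q_M)=2$. The distribution $Q_M$ is computable from $M$, and matroids of rank $0$
are trivially almost entropic. A procedure that decides whether $\thr(Q)<2$ would thus
contradict Fact~\ref{fact:yashfe}. \qed

\end{document}
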